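# Safe and Near-Optimal Output-Feedback Adaptive Control of Affine Nonlinear Systems with Generic or Analytic Drift Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study safe optimal regulation of a control-affine system from a linear output when the drift lies in a known compact parametric family. Suppose that the control effectiveness never vanishes and that the drift is an observable linear term plus a neural network with known Lipschitz features. For almost every polynomial perturbation of the features, we show that one arbitrarily short experiment determines the state and the outer-layer weights. If the constrained optimal cost is finite and tends to zero uniformly at the origin, a sampled-data controller then guarantees safety and convergence to the origin. Its infinite-horizon cost, learning included, exceeds the optimum for a known state and model by at most a prescribed tolerance. No excitation or gain condition is needed. For general analytic families, where the state need not be recoverable, we give a necessary and sufficient condition for a cost bound that vanishes at the origin to be safely attainable. These results assume exact models and measurements. Sufficiently small residuals and noise preserve safety and ultimate boundedness. The design parameters are shown to exist but are not computed.

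## I. Introduction

An autonomous system that learns its dynamics during operation must respect its constraints before learning is complete. When only part of the state is measured, errors in the model and errors in the state can also conceal each other. The objective of this paper is to determine what safety and performance can be guaranteed in this situation.

Safe adaptive optimal control (SAOC) methods often pair a learned policy with a control barrier function (CBF) [2]. The recent barrier-state method in [3] proves ultimate boundedness under rank conditions. The method in [4] handles noisy nonparametric dynamics and obtains a near-optimal policy after safe exploration. All three use state measurements. Output-feedback CBF methods [5]–[7] certify safety under bounded estimation errors, but do not address the infinite-horizon cost of learning. The method in [8] uses input-output data and certifies constraints with respect to a Bayesian posterior.

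The closest result is that of Ogri, Qureshi, Bell, Makumi, and Kamalapurkar [1, Theorem 4]. They model the drift as an observable linear term plus a deep neural network (DNN), and combine an adaptive observer, an actor-critic policy, and a robust CBF. Their theorem states safety and local uniform ultimate boundedness. It requires two excitation conditions, several gain conditions, and a good initial estimate. Its safety margin depends on bounds on the unknown value function, and it gives no bound on the excess cost.

In this paper, we remove those requirements and prove convergence and near-optimality for the constrained problem (Theorem 5). The main step is an identifiability result (Theorem 2). Under the Lipschitz, observability, and nonvanishing hypotheses of [1], almost every feature map allows the state and the outer-layer weights to be recovered in arbitrarily short time. We also treat an explicit class of deep tanh networks with all weights unknown (Theorem 3). For every analytic family, identifiable or not, Theorem 4 characterizes the safely attainable cost bounds that vanish at the origin.

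Our hypotheses are not a subset of those in [1]. Theorem 5 needs generic or structured features, and Section VII shows that it fails for arbitrary ones. It also needs a finite constrained optimal cost that vanishes uniformly at the origin. Network residuals are tolerated only below a threshold (Theorem 6), and the controller is not an actor-critic law.

Several ideas come from earlier work. Universal distinguishing inputs for analytic systems are due to Sussmann [9]. Sontag [10] characterized unconstrained regulation through indistinguishability classes, and Theorem 4 is a counterpart with constraints, costs, and finitely many samples per stage. Shim and Teel [11] alternate observation and control for a known model. Dimension counts for generic observability appear in [12] and [13], where the measurement function is perturbed. In Theorem 2 the sensor and the actuator are fixed, the data are only Lipschitz, and the perturbation acts through the unknown weights.

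## II. Problem Formulation and Preliminaries

### A. System Description

Consider the system
$$
\dot x=f_\vartheta(x)+g(x)u+d,\qquad y=Cx+\eta, \tag{1}
$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $y\in\mathbb R^q$. The maps $g$ and $C$ are known, and the parameter $\vartheta$ is unknown. The signal $d$ represents disturbances and network residuals, and $\eta$ is measurement noise. Both are zero unless stated otherwise. Inputs are locally square integrable. The safe set is $\mathcal S=\{x:h(x)\ge0\}$, where $h$ is continuously differentiable.

**Assumption 1.** The maps $g$ and $(\vartheta,x)\mapsto f_\vartheta(x)$ are locally Lipschitz, and $f_\vartheta(0)=0$. The parameter lies in a known compact subset $\Theta$ of a Euclidean space. The set $\mathcal S$ is compact. The initial state lies in a known compact set $\mathcal S_0\subset\{h>0\}$ that contains a neighborhood of the origin.

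Assumption 1 holds throughout. A *plant* is a pair $p=(\vartheta,x_0)\in\mathcal P:=\Theta\times\mathcal S_0$. A *controller* is a causal map from outputs to inputs for which closed-loop solutions are unique.

We use the following standard consequence of Gronwall's inequality. The set of $(p,u,d)\in\mathcal P\times L^2[0,T]\times L^\infty[0,T]$ whose solution exists on $[0,T]$ is open, and the solution depends continuously on these data in the uniform norm.

The DNN models considered in this paper have the form
$$
f_\vartheta(x)=Ax+\theta^\top\big(\phi(x,w)+\Pi(x)\big),\qquad \vartheta=(\theta,w). \tag{2}
$$
Here $\theta\in\mathbb R^{L\times n}$ and $w\in\mathbb R^{n_w}$ are the unknown outer and inner weights, with $n_w=0$ when the inner layers are known. The map $\phi$ is locally Lipschitz with $\phi(0,w)=0$, and $\Pi$ is a known polynomial map with $\Pi(0)=0$. The term $\Pi$ gives a precise meaning to "almost every feature map." It is part of the plant model and cannot be chosen freely for a fixed plant.

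### B. Constrained Optimal Control

Let
$$
J=\int_0^\infty r(x,u)\,dt,\qquad r(x,u)=Q(x)+u^\top Ru,
$$
where $R\succ0$, $Q$ is continuous, $Q(0)=0$, and $Q(x)\ge\underline q(\|x\|)$ for a class $\mathcal K_\infty$ function $\underline q$.

**Problem 1** ([1]). Given a class $\mathcal K$ function $\alpha$, minimize $J$ subject to $x(t)\in\mathcal S$ and
$$
\tfrac{d}{dt}h(x(t))\ge-\alpha(h(x(t)))\quad\text{for almost every }t. \tag{3}
$$

Let $J^*(p)$ be the infimum in Problem 1. Let $V^*(p)\le J^*(p)$ be the infimum when only $x(t)\in\mathcal S$ is required. Both are computed with full knowledge of the model and the state.

**Definition 1.** A *budget* is a lower semicontinuous function $B:\mathcal P\to[0,\infty)$ such that $\sup_{\vartheta\in\Theta}B(\vartheta,x_0)\to0$ as $x_0\to0$.

## III. Robust Safety

The robust CBFs in [1] and [5] protect every state in a ball around the estimate. This section identifies the states that every controller has to protect.

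**Definition 2.** Plants $p$ and $p'$ are *equivalent*, written $p\sim p'$, if under every input their outputs agree for as long as both solutions exist. We write $[p]=\{p'\in\mathcal P:p'\sim p\}$.

**Definition 3.** Given $B$ and $\delta>0$, an input on $[0,T]$ with $T\ge1$ is *$\delta$-admissible* for $p$ if the solution exists on $[0,T]$ and
$$
\min_{[0,T]}h(x)>0,\qquad \|x(T)\|<\delta,\qquad \int_0^Tr(x,u)\,dt<B(p)+\delta. \tag{4}
$$

**Lemma 1.** Suppose that a controller generates a $\delta$-admissible input on $[0,T]$ for every plant. Then the input generated for $p$ is $\delta$-admissible for every $p'\in[p]$.

*Proof.* Apply that input to $p'$. Until the response reaches $\{h=0\}$, its output equals that of $p$. By causality and uniqueness, it is the closed-loop response of $p'$ up to that time. It therefore does not reach $\{h=0\}$ on $[0,T]$, and (4) holds. ∎

The next lemma converts cost bounds into state bounds.

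**Lemma 2.** For every $\rho>0$ there is $\kappa(\rho)>0$ such that any trajectory segment from $\{\|x\|\le\rho/2\}$ to $\{\|x\|\ge\rho\}$, with $\vartheta\in\Theta$ and $\|d\|\le1$, costs at least $\kappa(\rho)$.

*Proof.* Take a subsegment that crosses the annulus $\rho/2\le\|x\|\le\rho$ without leaving it. Its duration $s$ and cost $c$ satisfy
$$
s\le c/\underline q(\rho/2),\qquad \rho/2\le Ms+M\sqrt{sc/\lambda_{\min}(R)},
$$
where $M$ bounds $\|f_\vartheta\|+1$ and $\|g\|$ on the annulus. These inequalities bound $c$ away from zero. ∎

To compare with $V^*$, we use the boundary condition
$$
h(x)=0\ \text{ and }\ \nabla h(x)g(x)=0\quad\Longrightarrow\quad \nabla h(x)f_\vartheta(x)>0\ \ \text{for all }\vartheta\in\Theta. \tag{5}
$$
It holds, in particular, if $\nabla h\,g\ne0$ on $\{h=0\}$, as assumed in [1]. Part (c) below is a version of Soner's inward perturbation argument [14] for square-integrable inputs.

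**Lemma 3.**

(a) The functions $J^*$ and $V^*$ are lower semicontinuous.

(b) If $\alpha$ is locally Lipschitz and $J^*(p)<\infty$, then $p$ has a $\delta$-admissible input for $B=J^*$ and every $\delta>0$.

(c) If $\nabla h$ is locally Lipschitz, (5) holds, and $V^*(p)<\infty$, the same is true for $B=V^*$.

*Proof.* (a) Let $p_j\to p$, and let $u_j$ be feasible inputs whose costs tend to a finite limit. Along a subsequence, $u_j$ converges weakly in $L^2$ to some $u$. The states lie in $\mathcal S$ and are equicontinuous. A further subsequence therefore converges locally uniformly, and the limit is the response of $p$ to $u$. The state constraint and the integral form of (3) pass to the limit. Fatou's lemma and weak lower semicontinuity of the input cost prove the claim.

(b) Take a feasible input of cost less than $J^*(p)+\delta$. By (3) and the comparison lemma, $h(x)$ stays positive. Finite cost gives $\liminf_{t\to\infty}\|x(t)\|=0$, so a suitable $T$ exists.

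(c) In the same way, take a trajectory $(x^*,u^*)$ in $\mathcal S$ that satisfies the last two inequalities in (4). By (5) and compactness, there are $k,\mu>0$ such that $\pi:=kg^\top\nabla h^\top$ satisfies
$$
\nabla h\,(f_\vartheta+g\pi)\ge\mu-kh\quad\text{on }\mathcal S.
$$
Put $\omega=1+\|u^*\|$. For $K\ge k$ and $\beta_0>0$, define
$$
\beta(t)=\beta_0\exp\Big(K\int_0^t\omega^2\Big),\qquad u=(1-\beta)u^*+\beta\pi(x^*).
$$
Let $x$ be the response to $u$. For fixed $K$, we have $u\to u^*$ in $L^2[0,T]$ as $\beta_0\to0$. Hence, for small $\beta_0$, the last two inequalities in (4) persist, $\beta\le1$, and $\|x-x^*\|\le1$. Below, $c$ denotes constants independent of $K$ and $\beta_0$.

Let $\Lambda(t)=\int_0^t\beta$. For $s\le t$, the Gronwall and Cauchy–Schwarz inequalities give
$$
\|x(s)-x^*(s)\|\le c\int_0^s\beta\omega\le c\sqrt{\Lambda(t)\beta(s)/K}.
$$
A second use of Cauchy–Schwarz gives $\int_0^t\omega\|x-x^*\|\le c\Lambda(t)/\sqrt K$. Moreover,
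$$
\tfrac d{dt}\big[h(x)-(1-\beta)h(x^*)\big]\ge(\dot\beta-k\beta)h(x^*)+\mu\beta-c\omega\|x-x^*\|.
$$
Since $\dot\beta\ge k\beta$ and $h(x^*)\ge0$, integration yields
$$
h(x(t))\ge\beta_0h(x_0)+\big(\mu-c/\sqrt K\big)\Lambda(t).
$$
Choosing $K$ large and then $\beta_0$ small completes the proof. ∎

## IV. Stabilizing Optimal Control Design

### A. Probing Input

Choose distinct points $s_1,s_2,\ldots\in(0,1)$ and labels $i_j\in\{1,\ldots,m\}$ such that the points carrying each label are dense. With $e_i$ the coordinate vectors, define
$$
\zeta(t)=\sum_{j:\,s_j\le t}2^{-j}e_{i_j}. \tag{6}
$$
This input is right-continuous and bounded by one. The controller applies only its truncations $\zeta_N$ to the terms with $j\le N$. These are step functions that converge uniformly to $\zeta$.

The jumps separate the drift from the input vector fields, much as roughness does in [15].

**Lemma 4.** Let $F_0,\ldots,F_m$ be continuous vector fields, and let $z$ solve $\dot z=F_0(z)+\sum_i(e_i^\top\zeta)F_i(z)$ on a nondegenerate subinterval of $[0,1]$. If a continuously differentiable function $\psi$ is constant along $z$, then $\nabla\psi\,F_i=0$ along $z$ for $i=0,\ldots,m$.

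*Proof.* At an interior point $s_j$, the two one-sided derivatives of $\psi\circ z$ differ by $2^{-j}\nabla\psi\,F_{i_j}$. Both are zero. Density and continuity give the claim for $i\ge1$, and the differential equation then gives it for $i=0$. ∎

Fix $\tau_0\in(0,1)$ such that every plant remains in $\mathcal S$ on $[0,\tau_0]$ whenever $\|u\|,\|d\|\le1$.

**Definition 4.** The family is *learnable* if any two plants whose outputs under $\zeta$ agree on some interval $[0,\tau]$, $0<\tau\le\tau_0$, are equivalent. It is *revealing* if any two such plants have the same state trajectory under every input.

A revealing family is learnable. Both properties concern the model alone, and they are established in Section V.

### B. Control Policy

The controller operates in stages. Each stage is specified by a compact set $\mathcal K\subset\mathcal P$, a duration $\tau\le\tau_0$, an integer $N$, and a finite library of triples $(\mathcal O_i,u_i,T_i)$. Here $\mathcal O_i$ is open in $\mathcal K$, and $u_i$ is a step function on $[0,T_i]$ with $T_i\ge1$.

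**Algorithm 1** (one stage, with time measured from its start).

1. Apply $\zeta_N$ on $[0,\tau)$ and record $y(j\tau/N)$ for $j=0,\ldots,N$.
2. Let $\mathcal H$ be the set of plants in $\mathcal K$ that predict every sample to within $1/N$.
3. Select an index $i$ with $\mathcal H\subset\mathcal O_i$, and apply $u_i$ on $[\tau,T_i)$.
4. Select any $\hat p\in\mathcal H$. On $[\tau,T_i]$, use its simulated response as $\hat x$ and, for (2), its outer weights as $\hat\theta$. Hold both estimates during the next probe.

**Lemma 5.** Let the family be learnable, $B$ be a budget, $\mathcal K\subset\mathcal P$ be compact, and $\delta>0$. Suppose that the members of each class $[p]$ share a $\delta$-admissible input. Then there are a library, an arbitrarily small $\tau$, an integer $N$, and $\nu\in(0,1]$ with the following property. For all $p\in\mathcal K$ and $\|d\|,\|\eta\|\le\nu$, Algorithm 1 is well defined and its trajectory satisfies (4) with $T=T_i$.

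If the family is revealing and $e$ is any positive function, one can also ensure $\|x-\hat x\|\le e(T_i)$ on $[\tau,T_i]$. If equivalent plants have the same $\theta$, one can also ensure $\|\theta-\hat\theta\|\le e(T_i)$.

*Proof.* Let $Y(p)$ be the output under $\zeta$ on $[0,\tau_0]$. The map $Y$ is continuous on $\mathcal K$. By learnability its fibers are the sets $[p]\cap\mathcal K$, which are therefore compact.

Fix one fiber and a shared admissible input on $[0,T]$. Since $B$ is lower semicontinuous, (4) is an open condition on $(p,u,d)$. By compactness of the fiber, the shared input can be replaced by a step function $\bar u$. For the same reason, there are a neighborhood $\mathcal O$ of the fiber and $\varrho>0$ such that (4) holds whenever
$$
p\in\mathcal O,\qquad \|u-\bar u\|_{L^2}<\varrho,\qquad \|d\|_\infty<\varrho. \tag{7}
$$

In the revealing case, all plants in the fiber have the same response to $\bar u$. Shrink $\mathcal O$ and $\varrho$ so that every trajectory in (7) is within $e(T)/2$ of this response. If $\theta$ is constant on the fiber, also require the outer weights in $\mathcal O$ to be within $e(T)/2$ of that value.

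Replace $\mathcal O$ by $\mathcal K\setminus Y^{-1}(Y(\mathcal K\setminus\mathcal O))$. This smaller set is open, contains the fiber, and is a union of fibers. Finitely many such sets cover $\mathcal K$, and they define the library. Let $\varrho$ be the smallest of their radii. Choose $\tau$ so small that replacing any $u_i$ on $[0,\tau)$ by an input bounded by one changes it by less than $\varrho$ in $L^2$.

Let $\mathcal H_N(p)$ be the set of plants in $\mathcal K$ whose predicted samples are within $2/N$ of those of $p$. We claim that for large $N$, each $\mathcal H_N(p)$ lies in some $\mathcal O_i$. Otherwise, take counterexamples $p_N\to p$ along a sequence $N\to\infty$. Choose $i$ with $p\in\mathcal O_i$, and choose $p_N'\in\mathcal H_N(p_N)\setminus\mathcal O_i$. Along a subsequence, $p_N'\to p'\notin\mathcal O_i$. Since $\zeta_N\to\zeta$ and the sampling mesh tends to zero, $p$ and $p'$ have the same output under $\zeta$ on $[0,\tau]$. Thus $p'\sim p$, which is impossible because $\mathcal O_i$ is a union of fibers.

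Fix such an $N$. Choose $\nu<\min\{1,\varrho\}$ so small that the measured samples are within $1/N$ of the predictions of the true plant $p$. Then $p\in\mathcal H\subset\mathcal H_N(p)$, so Step 3 is feasible. Both the true trajectory and the simulated one satisfy (7) for the selected index, which proves all the claims. ∎

## V. DNN State Observer Design

This section shows when the probe contains the information needed in Steps 3 and 4.

### A. Analytic Models

The following lemma is the classical Lie derivative argument for analytic systems (cf. [9]), applied to the input (6).

**Lemma 6.** In the setting of Lemma 4, let the vector fields and a map $\psi$ be real analytic. Let $Z$ be the common zero set of $\psi$ and all its iterated Lie derivatives along $F_0,\ldots,F_m$. Then $Z$ is invariant under the flow of each $F_i$ and under the control system with any input. If $\psi$ vanishes along $z$, then $z$ lies in $Z$.

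*Proof.* Follow the flow of a constant linear combination of the $F_i$ from a point of $Z$. Each function defining $Z$ is analytic along this flow, and all its derivatives vanish initially. Hence the flow stays in $Z$. This covers step inputs, and closedness of $Z$ extends the result to all inputs. The last claim follows by repeated use of Lemma 4. ∎

**Theorem 1.** If $g$ and every $f_\vartheta$ are real analytic, then the family is learnable for every $C$.

*Proof.* Apply Lemma 6 to $\psi(x,x')=C(x-x')$ and the product fields
$$
F_0=\big(f_\vartheta(x),f_{\vartheta'}(x')\big),\qquad F_i=\big(g_i(x),g_i(x')\big), \tag{8}
$$
where $g_i$ is the $i$th column of $g$. ∎

### B. Generic Lipschitz Features

Let $D=2nL+2n_w+3n$. Let $\mathbb P$ be the finite-dimensional space of polynomial maps $\mathbb R^n\to\mathbb R^L$ of degree at most $2D+2$ that vanish at the origin. The next theorem requires no differentiability of $g$ or $\phi$, so it applies to ReLU features.

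**Theorem 2.** Consider (2). Suppose that $(A,C)$ is observable and $g(x)\ne0$ for all $x$. There is a Lebesgue null set $\mathcal N\subset\mathbb P$ such that the following holds for every $\Pi\notin\mathcal N$. Take any weights $(\theta,w)$ and $(\theta',w')$, any two initial states, and any $\tau\in(0,1]$. If the responses $x$ and $x'$ to $\zeta$ exist and have the same output on $[0,\tau]$, then $x=x'$ on $[0,\tau]$ and $\theta=\theta'$.

*Proof.* *Step 1: the exceptional set.* Fix rational numbers $0\le t_1<t_2\le1$. Let $\xi=(\vartheta,\vartheta',z,z',\ell)\in\mathbb R^D$, where $\ell$ is a row vector of length $n$, and put
$$
a=\theta\ell^\top,\qquad a'=\theta'\ell^\top.
$$
Given $(\xi,\Pi)$, let $x$ and $x'$ be the responses of the two models to $\zeta$ with $x(t_1)=z$ and $x'(t_1)=z'$. Let $v=f_\vartheta(z)+g(z)\zeta(t_1)$ be the right derivative of $x$ at $t_1$. Define the functions of time
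$$
E_1(\xi,\Pi)=\ell\big(f_\vartheta(x)-f_{\vartheta'}(x')\big),\qquad
E_2(\xi,\Pi)=\ell\big(f_\vartheta(x)-f_{\vartheta'}(x)\big).
$$
Call $(\xi,\Pi)$ *exceptional* if both solutions exist on $[t_1,t_2]$, $z\ne0$, $v\ne0$, and one of the following holds:

- (E1) $z\ne z'$, $a\ne0$, and $E_1=0$ on $[t_1,t_2]$;
- (E2) $a\ne a'$ and $E_2=0$ on $[t_1,t_2]$.

Let $\mathcal N$ consist of all $\Pi$ that occur in an exceptional pair for some $t_1,t_2$.

*Step 2: the set $\mathcal N$ is null.* Fix a pair $(\bar\xi,\bar\Pi)$ of type (E1), and mark its data with bars. For $\lambda\in\mathbb R^{D+1}$, set
$$
\beta_\lambda(x)=(\bar z^\top x)\big((\bar z-\bar z')^\top(x-\bar z')\big)^{D+1}\sum_{j=0}^D\lambda_j\big(\bar v^\top(x-\bar z)\big)^j. \tag{9}
$$
The maps $\bar a\beta_\lambda$ form a subspace $\mathbb W\subset\mathbb P$ of dimension $D+1$. For $I=[t_1,t_1+\sigma]\subset[t_1,t_2]$, write
$$
M=\max_I|\beta_\lambda(x)|,\qquad M'=\max_I|\beta_\lambda(x')|.
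$$

Consider first the barred trajectories and small $\sigma$. Along $\bar x$, the first two factors in (9) are bounded away from zero, and $\bar v^\top(\bar x(t)-\bar z)$ takes every value in $[0,\sigma\|\bar v\|^2/2]$. Rescaling and equivalence of norms on polynomials give $M\ge2c_1\sigma^D\|\lambda\|$. Along $\bar x'$, the second factor gives $M'\le\frac12c_2\sigma^{D+1}\|\lambda\|$. The positive constants $c_1,c_2$ do not depend on $\sigma$ or $\lambda$.

By continuity, for each small $\sigma$ there is a compact product neighborhood $\mathcal U$ of $(\bar\xi,\bar\Pi)$ on which, for all $\lambda$,
$$
M\ge c_1\sigma^D\|\lambda\|,\qquad M'\le\frac{c_2}{c_1}\sigma M,\qquad a^\top\bar a\ge\tfrac12\|\bar a\|^2. \tag{10}
$$
Take these neighborhoods inside one fixed compact neighborhood on which the solutions stay in a fixed ball. The Lipschitz constants used below are then independent of $\sigma$.

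Suppose that $(\xi_1,\Pi_1)$ and $(\xi_2,\Pi_2)$ lie in $\mathcal U$, that $E_1$ vanishes on $I$ at both, and that $\Pi_2-\Pi_1=\bar a\beta_\lambda$. Let $x,x',a,a',M,M'$ refer to $(\xi_1,\Pi_1)$. By Gronwall's inequality, replacing $\Pi_1$ by $\Pi_2$ changes the two solutions on $I$ by $O(\sigma(M+M'))$. Consequently,
$$
E_1(\xi_1,\Pi_2)=a^\top\bar a\,\beta_\lambda(x)-a'^\top\bar a\,\beta_\lambda(x')+O\big(\sigma(M+M')\big).
$$
By (10),
$$
\max_I|E_1(\xi_1,\Pi_2)|\ge\big(\tfrac12\|\bar a\|^2-c_3\sigma\big)M,
$$
where $c_3$ is independent of $\sigma$. Fix $\sigma$ with $c_3\sigma\le\|\bar a\|^2/4$, together with its neighborhood $\mathcal U$. Since $E_1(\xi_2,\Pi_2)=0$ on $I$ and $E_1$ is Lipschitz in $\xi$, we obtain
$$
\tfrac14\|\bar a\|^2c_1\sigma^D\|\lambda\|\le c_4\|\xi_1-\xi_2\|. \tag{11}
$$

Let $\mathcal Z$ be the projection onto $\mathbb P$ of the compact set $\{(\xi,\Pi)\in\mathcal U:E_1=0\text{ on }I\}$. By (11), the intersection of $\mathcal Z$ with any translate of $\mathbb W$ is a Lipschitz image of a subset of $\mathbb R^D$. It therefore has zero $(D+1)$-dimensional measure, and $\mathcal Z$ is null by Fubini's theorem. Countably many neighborhoods $\mathcal U$ cover all pairs of type (E1).

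For type (E2), omit the second factor in (9) and perturb $\Pi$ by $(\bar a-\bar a')\beta_\lambda$. Only the trajectory $x$ enters $E_2$. The resulting change in $E_2$ is
$$
(a-a')^\top(\bar a-\bar a')\,\beta_\lambda(x)+O(\sigma M),
$$
and the lower bound on $M$ is obtained as before. Thus (11) holds with $\bar a-\bar a'$ in place of $\bar a$, and the same conclusion follows. There are countably many choices of $t_1,t_2$, so $\mathcal N$ is null.

*Step 3: use of observability.* Let $\Pi\notin\mathcal N$, and let $x,x'$ be as in the theorem. The trajectory $x$ is constant on no interval, since Lemma 4, applied to the coordinate functions, would otherwise give $g(x)=0$. Its right derivative is right-continuous. Hence every open subinterval of $(0,\tau)$ contains a rational time at which both $x$ and its right derivative are nonzero. The same holds for $x'$.

Let $\mathcal L$ be the space of row vectors $\ell$ such that $\ell(x-x')=0$ on $[0,\tau]$. It contains the rows of $C$. For $\ell\in\mathcal L$, Lemma 4 applied to (8) gives
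$$
\ell A(x-x')+a^\top\big(\phi(x,w)+\Pi(x)\big)-a'^\top\big(\phi(x',w')+\Pi(x')\big)=0. \tag{12}
$$

Suppose that $x\ne x'$ at some time, and hence on an interval. If $a\ne0$, then (12) produces an exceptional pair of type (E1). The same holds if $a'\ne0$, after the two models are exchanged. Thus $a=a'=0$, and (12) shows that $\ell A\in\mathcal L$. By observability, $\mathcal L$ contains every row vector, a contradiction.

Therefore $x=x'$ on $[0,\tau]$, and (12) holds for every $\ell$. If $\theta\ne\theta'$, some $\ell$ gives $a\ne a'$ and produces an exceptional pair of type (E2). Hence $\theta=\theta'$. ∎

### C. Deep Networks with Unknown Inner Layers

The next result gives an explicit class that needs no perturbation. Saturation of activation functions was used for the identification of recurrent networks by Albertini and Sontag [16].

**Theorem 3.** Consider (2) with $(A,C)$ observable, $\Pi=0$, and the bias-free network
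$$
\phi(x,w)=\tanh\big(W_k\tanh(\cdots\tanh(W_1x))\big),\qquad w=(W_1,\ldots,W_k).
$$
Suppose that $g$ is real analytic and has a column of the form $\gamma(Cx)b$, where $b$ is a constant vector and the scalar function $\gamma$ never vanishes. If $W_1b$ has no zero entry for any $\vartheta\in\Theta$, then the family is revealing.

*Proof.* Let $Z$ be the set in Lemma 6 for (8) and $\psi=C(x-x')$. It suffices to show that $x=x'$ on $Z$.

On $Z$, the field associated with the specified column is a nonzero multiple of $(b,b)$. Hence, for $(x,x')\in Z$, a segment of the line $s\mapsto(x+sb,x'+sb)$ lies in $Z$. By analyticity, the whole line does.

Let $\mathcal L$ be the space of $\ell$ such that $\ell(x-x')=0$ on $Z$. For $\ell\in\mathcal L$ and $(x,x')\in Z$, invariance under $F_0$ gives
$$
\ell A(x-x')+\ell\theta^\top\phi(x+sb,w)-\ell\theta'^\top\phi(x'+sb,w')=0\quad\text{for all }s.
$$
The first layer saturates as $s\to\pm\infty$, and the remaining layers are odd. Each network term therefore has opposite limits at the two ends. Adding the two limiting identities gives $\ell A\in\mathcal L$. Since $\mathcal L$ contains the rows of $C$, observability completes the proof. ∎

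The following assumption collects the cases obtained above.

**Assumption 2.** The drift has the form (2), $(A,C)$ is observable, and one of the following holds.

- (A) The inner layers are known, $g$ never vanishes, and $\Pi\notin\mathcal N$.
- (B) The maps $g$ and $\phi(\cdot,w)$ are real analytic, $g$ never vanishes, and $\Pi\notin\mathcal N$. The inner layers may be unknown.
- (C) The hypotheses of Theorem 3 hold.

**Lemma 7.** Under Assumption 2 the family is revealing. In cases (A) and (B), equivalent plants have the same outer weights.

*Proof.* Cases (A) and (C) follow from Theorems 2 and 3. In case (B), apply Theorem 2 and then Lemma 6 with $\psi=x-x'$. ∎

## VI. Stability Analysis

The analysis proceeds stage by stage. The first stage brings the state close to the origin within the budget, up to a small excess. Later stages start in shrinking balls on which the budget is small. Their costs are summable, and Lemma 2 keeps their trajectories near the origin.

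We begin with a characterization that does not require the state to be recoverable.

**Theorem 4.** Suppose that Assumption 1 holds and that the family is learnable, as is the case when $g$ and every $f_\vartheta$ are real analytic. For a budget $B$, the following are equivalent.

(i) For every $\delta>0$, there are a controller and $T\ge1$ such that (4) holds in closed loop for every plant.

(ii) For every $\delta>0$, the members of each class $[p]$ share a $\delta$-admissible open-loop input.

(iii) For every $\delta>0$, the stages of Algorithm 1 can be chosen so that $h(x(t))>0$ for all $t\ge0$, $x(t)\to0$ uniformly over $\mathcal P$, and $J\le B(p)+\delta$ for every $p\in\mathcal P$.

*Proof.* Lemma 1 gives (i)⇒(ii). Applying (iii) with $\delta/2$ gives (i).

Assume (ii), and put $\mu_k=\min\{2^{-k-2}\delta,\ \kappa(2^{-k})/2\}$ for $k\ge0$. By Definition 1, there is a decreasing positive sequence $\delta_k\le\min\{\mu_k,2^{-k-2}\}$ such that
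$$
\mathcal K_{k+1}:=\Theta\times\{x:\|x\|\le\delta_k\}\subset\mathcal P,\qquad B\le\mu_{k+1}\ \text{ on }\mathcal K_{k+1}.
$$
Set $\mathcal K_0=\mathcal P$, and obtain stage $k$ from Lemma 5 with $(\mathcal K_k,\delta_k)$. By induction, every stage is safe, and stage $k$ ends with $(\vartheta,x)\in\mathcal K_{k+1}$.

Each stage lasts at least one unit of time, so the solution exists for all $t\ge0$. Each library is finite, so stage $k$ begins by a time $\bar t_k$ that is independent of the plant and depends only on the earlier stages.

For $k\ge1$, stage $k$ begins with $\|x\|\le2^{-k-1}$ and costs less than $2\mu_k\le\kappa(2^{-k})$. By Lemma 2,
$$
\|x(t)\|\le2^{-k}\quad\text{throughout stage }k. \tag{13}
$$
This proves uniform convergence. Finally,
$$
J\le B(p)+\mu_0+2\sum_{k\ge1}\mu_k\le B(p)+\delta. \qquad∎
$$

The following theorem is the strengthened counterpart of [1, Theorem 4].

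**Theorem 5.** Suppose that Assumptions 1 and 2 hold and that $\alpha$ is locally Lipschitz. Suppose also that $J^*$ is finite on $\mathcal P$ and that $\sup_\vartheta J^*(\vartheta,x_0)\to0$ as $x_0\to0$. Let $\delta,t_0>0$, and let $\varepsilon:[0,\infty)\to(0,\infty)$ be nonincreasing. Then the stages of Algorithm 1 can be chosen so that the following hold for every $p\in\mathcal P$.

(a) *Safety:* $h(x(t))>0$ for all $t\ge0$.

(b) *Regulation:* $x(t)\to0$, uniformly over $\mathcal P$.

(c) *Near-optimality:* $J\le J^*(p)+\delta$.

(d) *Estimation:* $\|x(t)-\hat x(t)\|\le\varepsilon(t)$ for all $t\ge t_0$. In cases (A) and (B), the same bound holds for $\|\theta-\hat\theta(t)\|$.

If $\nabla h$ is locally Lipschitz and (5) holds, the theorem remains true with $V^*$ in place of $J^*$ throughout and with no condition on $\alpha$.

*Proof.* Let $B$ be $J^*$ or $V^*$, as appropriate. It is a budget by Lemma 3(a). By Lemma 7, equivalent plants have the same trajectories and hence the same value of $B$. Lemma 3(b) or (c) therefore gives condition (ii) of Theorem 4. This proves (a)–(c).

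For (d), construct stage $k$ in the proof of Theorem 4 with
$$
e(T)=\tfrac12\varepsilon(\bar t_k+T+1)
$$
in Lemma 5. Choose its probe shorter than $t_0$, and so short that the state moves by at most $\frac12\varepsilon(\bar t_k+1)$ during it. These choices are not circular, because $\bar t_k$ depends only on earlier stages.

From the end of the probe to the end of the stage, the errors are at most $e(T_i)\le\varepsilon(t)/2$. During the next probe the estimates are held. We still have $e(T_i)\le\varepsilon(t)/2$, and the motion of the state adds at most $\varepsilon(t)/2$. ∎

*Remark 1.* The hypothesis on $J^*$ need not hold on an entire ball of weights. Suppose the true system is known to satisfy $J^*(\vartheta,x_0)\le\bar V(\|x_0\|)$ on $\mathcal S_0$ for a class $\mathcal K$ function $\bar V$. Then $\Theta$ can be replaced by the subset on which this bound holds, which is compact by Lemma 3(a).

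*Remark 2.* Theorem 5 does not use Assumptions 2, 3, 4, or 6 of [1], and it places no limit on the Lipschitz constant of the network. By comparison, [1] requires $\lambda_{\min}(S)\ge10\lambda_{\max}(P)\vartheta_1$. In its notation, $(A-KC)^\top P+P(A-KC)=-S$, and $\vartheta_1$ bounds that Lipschitz constant. For a unit vector $v\in\ker C$, we have $v^\top Sv=-2v^\top PAv$. Whenever part of the state is unmeasured, the condition thus forces $\vartheta_1\le\|A\|/5$ for every observer gain.

*Remark 3.* The controller enforces $h>0$, but not the pointwise inequality (3). Since it also probes when $x_0=0$, part (b) asserts uniform convergence and not Lyapunov stability.

The last theorem accounts for network residuals and noise.

**Theorem 6.** Assume the hypotheses of Theorem 5, and let $\delta,\rho,t_0>0$.

(a) There are $\nu>0$ and a controller that uses finitely many different stages such that the following hold whenever $\|d\|,\|\eta\|\le\nu$. Safety is maintained, and Theorem 5(d) holds with $\varepsilon\equiv\rho$. From a time that is bounded uniformly over $\mathcal P$, $d$, and $\eta$, the state satisfies $\|x\|\le\rho$. The cost up to that time is at most $J^*(p)+\delta$.

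(b) In case (A), suppose further that $Q$ is locally Lipschitz and that $\phi$ is differentiable at the origin. Suppose that $(\nabla f_\theta(0),g(0),C)$ is stabilizable and detectable for every $\theta\in\Theta$. Then there are $\nu>0$ and a controller such that, for $\eta=0$ and every residual with $\|d\|\le\nu\|x\|$, safety is maintained, $x\to0$ exponentially, and $J\le J^*(p)+\delta$.

*Proof.* (a) Use the construction above with $\varepsilon\equiv\rho$, and choose $K\ge1$ with $2^{-K}\le\rho$. Run stages $0,\ldots,K-1$ and then repeat stage $K$ forever. This is possible because $\mathcal K_{K+1}\subset\mathcal K_K$. Let $\nu$ be the smallest tolerance supplied by Lemma 5 for these stages. Lemmas 2 and 5 allow such disturbances, so (13) and the bounds on cost and estimation error remain valid.

(b) For each $\theta$, choose an observer-based linear compensator that stabilizes the linearization, together with a quadratic Lyapunov function. Near the origin, its decay inequality persists for nearby weights and for $\|d\|\le\nu\|x\|$ with small $\nu$. Finitely many of these weight neighborhoods cover $\Theta$.

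Hence there are $c,\rho_0>0$ such that every closed ball of radius $\rho_0$ in $\Theta$ is served by one compensator. If that compensator starts from zero and $\|x(0)\|\le\rho_0$, then
$$
\|x(t)\|+\|u(t)\|\le ce^{-t/c}\|x(0)\|.
$$
Choose $\rho\le\rho_0$ so small that these trajectories are safe and cost at most $\delta/2$ when $\|x(0)\|\le\rho$. Apply part (a) with this $\rho$ and tolerance $\delta/2$. Reduce $\nu$ so that $\nu\max_{\mathcal S}\|x\|$ is below the disturbance bound in (a). At the start of stage $K$, switch to the compensator that serves the ball centered at $\hat\theta$. ∎

## VII. Examples

In both examples, $h(x)=4-\|x\|^2$, $\mathcal S_0$ is the closed unit disc, $Q(x)=\|x\|^2$, and $R=I$.

### A. A Hidden Change of Coordinates

Changes of coordinates are a classical obstruction to identifiability [17]. Let
$$
A=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\quad g=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad U_a=\begin{bmatrix}1&0\\a&1\end{bmatrix}.
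$$
For $|a|\le\bar a$, where $\bar a>0$, take $f_a(x)=U_aAU_a^{-1}x$. This is (2) with $\phi(x)=x$, $\Pi=0$, and $\theta_{11}=-a$. For every $a$, the variable $z=U_a^{-1}x$ satisfies $\dot z=Az+gu$ and $y=z_1$. Plants are therefore equivalent exactly when they have the same $z(0)$.

Take $z(0)=(s,0)$ with small $s>0$. At any time, every estimator has a weight error of at least $\bar a$ for one of $a=\pm\bar a$. It also has a state error of at least $\bar a|y(t)|$ for one of them. Excitation and gain tuning alone thus cannot make the weight error arbitrarily small, as the proof of [1, Theorem 4] asserts they do.

Near-optimality fails as well. We have
$$
\|U_az\|^2=(1+a^2)z_1^2+z_2^2+a\tfrac d{dt}z_1^2.
$$
For small $s$ the constraints are inactive, and the Riccati equation shows that the optimal input satisfies $u_a(0)=-(\sqrt{2+a^2}-1)s$. Hence $u_0\ne u_{\bar a}$ in $L^2$. The excess cost of an input $u$ for model $a$ is at least $\|u-u_a\|_{L^2}^2$. Every controller applies the same input to both plants, so one of them incurs an excess cost of at least $\|u_0-u_{\bar a}\|_{L^2}^2/4>0$.

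Theorem 4 still applies. It shows that the exact robust safety constraint is $h(U_az)>0$ for all $|a|\le\bar a$ with $U_az(0)\in\mathcal S_0$. The required margin lies in the $x_2$ direction only and is at most $\bar a|y|$.

### B. A Feature That Is Inactive During Probing

Let $A=0$, $C=g=I_2$, $\Pi=0$, and $\phi(x)=\max\{|x_2|-0.1,0\}$. Consider the two drifts $f=0$ and $f'=(-100\phi,0)^\top$. All equivalence classes are singletons, and $V^*$ is a budget. By Lemma 3(c), condition (ii) of Theorem 4 holds with $B=V^*$.

Let $x_0=(1,0)$. For $f=0$, every input of finite cost satisfies $J=1+\|u+x\|_{L^2}^2$, and $V^*=1$. If a controller achieves $J\le1.02$, then $\dot x=-x+(u+x)$ and the Cauchy–Schwarz inequality give $|x_2|\le0.1$ at all times. The controller therefore generates the same trajectory for $f'$, at a cost of at least $1$.

For $f'$, however, apply $u=(0,1)$ for $0.2$ time units and then $u=(0,-1)$ for $0.2$ time units. This reaches the origin safely at a cost of at most $0.4(1.04+1)=0.816$. Thus condition (iii) fails.

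### C. Discussion of Results

The first example shows that Theorem 5 does not extend to every feature map, even when the system is linear and the uncertainty is arbitrarily small. The second shows that learnability cannot be dropped from Theorem 4. In both examples, $\Pi=0$ belongs to the null set of Theorem 2.

## VIII. Conclusion

This paper shows that, for generic DNN drift models with an observable linear part and a nonvanishing control effectiveness, ignorance of the state and the outer weights adds arbitrarily little to the optimal constrained cost. Safety and convergence hold without excitation or gain conditions, provided that the model is exact and the optimal cost is finite and vanishes uniformly at the origin. For general analytic families, the attainable budgets are determined by open-loop problems posed on classes of equivalent plants.

The libraries, sampling rates, and tolerances are obtained by compactness. We give no bound on their size, and the tolerable residual can be very small near an unidentifiable model. Quantitative versions of Theorem 2 and efficient implementations of Algorithm 1 remain topics for future research.
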